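# Sharp Limits on the Convexity of Generalized Log-Exp Functions of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized log-exp function is a concave increasing transform $G$ of a weighted sum of convex functions $\phi_i$. Zhao, Fang and Li showed that if the $\phi_i$ are positive and their indices $(\phi_i')^2/(\phi_i\phi_i'')$ are bounded, then some nonaffine $G$ gives a convex function for all weights. We determine how far this construction extends to $k\times k$ symmetric matrices in the Loewner order, assuming at least two variables, $\phi_i''>0$ and a nonaffine $G$. For $k\ge2$ and positive $\phi_i$, convexity for all weights forces every index below $1/(1+\lambda_k)$, where $\lambda_k$ is the largest critical point of the $k$th Legendre polynomial. Explicit examples show that this constant is best possible for every $k\ge 2$. For fixed weights, we characterize the functions that are convex for all matrix sizes, and show that they all factor through the parallel sum.

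**Key Words:** Generalized log-exp function, matrix convexity, index function, parallel sum, strongly operator convex function, orthogonal polynomials.

**AMS Subject Classifications:** 90C25, 26B25, 47A63, 33C45

## 1 Introduction

For an open interval $\Omega\subset R$, let $\mathrm{Sym}_k(\Omega)$ be the set of real symmetric $k\times k$ matrices with spectrum in $\Omega$. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $R^n_{++}$ for the set of positive vectors. Zhao, Fang and Li [15] generalized the log-exp function $\ln\sum_i e^{x_i}$ and the $p$-norms to

$$\Gamma_w(x)=G\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big),\qquad w\in R^n_{++}.$$

We call the $\phi_i$ the inner functions and $G$ the outer function; in [15], $G$ is written as $\Psi^{-1}$. The following assumptions hold throughout.

**Standing assumptions.** We have $n\ge2$. Each $\phi_i:\Omega\to R$ is twice differentiable with $\phi_i''>0$. The function $G$ is concave and strictly increasing on an open interval $J$ containing all values of $\sum_i w_i\phi_i(x_i)$.

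The constructions in [15] rest on the index of an inner function. For $\phi>0$, put

$$\alpha_\phi(t)=\frac{\phi'(t)^2}{\phi(t)\phi''(t)},\qquad \bar\alpha(\phi)=\sup_{t\in\Omega}\alpha_\phi(t).$$

By [15, Theorem 2.3], if $\bar\alpha(\phi_i)\le\alpha$ for all $i$ and $\alpha\Psi\Psi''\le(\Psi')^2$, then $\Gamma_w$ is convex for every $w$. Any finite $\alpha$ can be accommodated by $\Psi(t)=t^p$ with $p>1$ close to 1. This makes the $S^*$-regular and translated self-regular ($T^*$-regular) functions available as building blocks.

The same formula defines a matrix-valued function $\Gamma_w(X)$ on $\mathrm{Sym}_k(\Omega)^n$. We call it *convex of order $k$* if

$$\Gamma_w(\theta X+(1-\theta)Y)\preceq\theta\,\Gamma_w(X)+(1-\theta)\Gamma_w(Y)\quad\text{for } X,Y\in \mathrm{Sym}_k(\Omega)^n,\ \theta\in[0,1].$$

This is exactly what makes the matrix constraint $\Gamma_w(X)\preceq Z$ convex in $(X,Z)$. Order 1 is the setting of [15], and each order implies the lower ones. Convexity of all orders is called *operator convexity*.

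Our first question is: "How large can the index be if convexity of order $k$ is to hold for all weights?" Let $P_k$ be the Legendre polynomial and $\lambda_k$ the largest zero of $P_k'$. For $k\ge2$, positive inner functions and any nonaffine $G$ on $(0,\infty)$, we prove that

$$\bar\alpha(\phi_i)<\alpha_k:=\frac1{1+\lambda_k},$$

and that no smaller constant will do (Theorem 3.1 and Corollary 4.1). We also find the exact bound when $G$ is the logarithm or a power with exponent in $(-1,1)$. The first values are as follows.

| Order $k$ | 1 | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|---|
| Best bound over all nonaffine $G$ | $\infty$ | 1 | 0.691 | 0.604 | $1/2$ |
| Best bound for $G=\ln$ | 1 | 0.634 | 0.564 | 0.537 | $1/2$ |

Our second question is: "For fixed weights, which $\Gamma_w$ are operator convex?" Theorem 2.2 shows that, unless $G$ is affine on the range of the sum, they all come from the parallel sum $(\sum_i A_i^{-1})^{-1}$. This also settles the operator version of the closing question of [15], on how many logarithms can be applied to such a sum without losing convexity (Theorem 4.2).

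The closest earlier results are of three kinds.

- In one variable, Ando and Hiai [2] characterized the functions $f$ on $(0,\infty)$ for which $f$ and $\ln f$ are both operator convex, and Brown [5] characterized the positive $f$ for which $1/f$ is operator concave. Hankel matrix tests for monotonicity and convexity of fixed order appear in [7, 8, 9].
- In several variables, Kian and Seo [12] obtained sufficient conditions from operator log-convex inner functions and operator monotone outer functions. The sufficiency half of Theorem 2.2 is an argument of this known type. Negative results are known for particular families; for example, Hiai [11] records that the power means with $0<p\ne1$ are not operator convex.
- Helton, McCullough and Vinnikov [10] and Pascoe and Tully-Doyle [13] represent general matrix convex functions by operator realizations. These do not say which pairs of inner and outer functions occur. Their positivity condition on Taylor coefficients (see [13, Lemma 4.3]) is the model for Theorem 2.1(ii), which in addition controls the matrix size.

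Our contribution is the necessary conditions for arbitrary inner and outer functions, and the sharp constants at each order.

Section 2 gives conditions for matrix convexity and answers the second question. Section 3 proves the bounds on the index. Section 4 constructs examples, including those that show the bounds to be sharp. Section 5 contains final remarks.

## 2 Necessary and Sufficient Conditions for Matrix Convexity of $\Gamma_w(X)$

We use three classical facts.

- Operator convex and operator monotone functions on an open interval are real analytic [3, 4].
- An operator monotone function on a half-line $(t_0,\infty)$ is operator concave [4, Chapter V].
- The parallel sum of positive definite matrices is jointly concave, and is monotone in each argument [1].

When $G$ is smooth enough at $s$, put $g_j=G^{(j)}(s)/j!$ and

$$L_k(s)=(g_{l+m+1})_{l,m=0}^{k-1},\qquad N_k(s)=(g_{l+m+2})_{l,m=0}^{k-1}.$$

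The first lemma uses one variable to spread the spectrum and moves another along a projection.

**Lemma 2.1.** *Let $G\in C^{2k}(J)$ and let $\Gamma_w$ be convex of order $k$. For $a\in\Omega^n$, $s=\sum_jw_j\phi_j(a_j)$ and every $i$,*

$$L_k(s)+2w_i\frac{\phi_i'(a_i)^2}{\phi_i''(a_i)}\,N_k(s)\succeq0. \tag{1}$$

**Proof.** Let $i=1$, and take $X_j=a_jI$ for $j\ne2$. Since $\phi_2$ is not constant on any interval, we can choose a diagonal $X_2$ such that $B=\sum_jw_j\phi_j(X_j)$ has distinct diagonal entries $s_0,\dots,s_{k-1}$, arbitrarily close to $s$.

Let $P$ be the projection with all entries $1/k$, and put $f(t)=w_1(\phi_1(a_1+t)-\phi_1(a_1))$. Replacing $X_1$ by $a_1I+tP$ shows that $t\mapsto G(B+f(t)P)$ is convex. By the Daleckii–Krein formulas [4], $k$ times its second derivative at $0$ has entries

$$f''(0)\,G[s_l,s_m]+\frac{2f'(0)^2}{k}\sum_rG[s_l,s_r,s_m],$$

where brackets denote divided differences. This matrix is positive semidefinite.

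Taking successive divided differences of the rows and of the columns is a congruence. It replaces the two brackets by $G[s_0,\dots,s_l,s_0,\dots,s_m]$ and $G[s_0,\dots,s_l,s_r,s_0,\dots,s_m]$. These tend to $g_{l+m+1}$ and $g_{l+m+2}$ as all $s_r\to s$. Division by $f''(0)$ gives (1). $\square$

Next we let all variables move. Suppose that each $\phi_i$ is analytic at $a_i$ and that $G$ is analytic at $s=\sum_iw_i\phi_i(a_i)$. Write

$$f_i(t)=w_i\big(\phi_i(a_i+t)-\phi_i(a_i)\big)=\sum_{j\ge1}f_{i,j}t^j,$$

$$b_i=(f_{i,p+1})_{p=0}^{k-1},\qquad K_i=(f_{i,p+p'+2})_{p,p'=0}^{k-1}.$$

With $b=b_1\oplus\dots\oplus b_n$ and $K=K_1\oplus\dots\oplus K_n$, define

$$M_k(a)=L_k(s)\otimes K+N_k(s)\otimes bb^T.$$

The matrix $2M_1(a)$ is the scalar Hessian studied in [15, Theorem 2.1]. Below, "near $a$" means on some neighborhood of $(a_1I,\dots,a_nI)$.

**Theorem 2.1.** *Let each $\phi_i$ be analytic at $a_i$ and let $G$ be analytic at $s$.*

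*(i) If $M_k(a)\succ0$, then $\Gamma_w$ is convex of order $k$ near $a$.*

*(ii) If $\Gamma_w$ is convex of order $4k-1$ near $a$, then $M_k(a)\succeq0$ and $L_k(s)\succeq0$.*

**Proof.** Let $X_i=a_iI+Y_i$ with $Y_i$ small, and let $Z=\sum_if_i(Y_i)$. For symmetric directions $H_i$ and a vector $v$, put

$$\xi_{ipl}=H_iY_i^pZ^lv,\qquad y_l=\sum_{i,p,r}f_{i,p+r+1}Y_i^r\xi_{ipl}.$$

Multiplying out the power series shows that the coefficient of $t^2$ in $v^T\Gamma_w(X+tH)v$ is

$$\sum g_{l+l'+1}\,f_{i,p+p'+r+2}\;\xi_{ipl}^TY_i^r\xi_{ip'l'}+\sum g_{l+l'+r+2}\;y_l^TZ^ry_{l'}. \tag{2}$$

Here $i$ runs from $1$ to $n$ and the other indices run over the nonnegative integers. Suppose that, for a fixed constant $C$,

$$\|Y_i\|,\|Z\|\le C\varepsilon,\qquad \|\xi_{ipl}\|\le C\rho\,(C\varepsilon)^{(p-k+1)_++(l-k+1)_+}. \tag{3}$$

The Taylor coefficients grow at most geometrically. Hence the terms of (2) that contain a positive power $Y_i^r$ or $Z^r$, or a vector $\xi_{ipl}$ with $\max(p,l)\ge k$, add up to $O(\varepsilon)\rho^2$. Thus (2) equals

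$$\xi^T(M_k(a)\otimes I)\,\xi+O(\varepsilon)\rho^2,\qquad\text{where } \xi=(\xi_{ipl})_{p,l<k}. \tag{4}$$

(i) Let $Y$ be a symmetric $k\times k$ matrix with $\|Y\|\le\varepsilon\le1$. Apply the Cayley–Hamilton theorem repeatedly to $Y/\varepsilon$. For $p\ge k$, it expresses $Y^p$ as a combination of $I,Y,\dots,Y^{k-1}$ whose coefficients have absolute sum at most $(2^k\varepsilon)^{p-k+1}$. Using this for $Y_i$ and $Z$ gives (3) with $\rho=\|\xi\|$, uniformly in $H$ and $v$. So (4) is nonnegative once $\varepsilon$ is small.

(ii) By continuity in $a$, we may assume that all $\phi_i'(a_i)\ne0$, so that each $f_i$ is invertible near $0$.

Let $e_{1-k},\dots,e_{k-1}$ be the standard basis of $R^{2k-1}$. Let $V_-$ and $V_+$ be the spans of the $e_j$ with $j\le0$ and $j\ge0$, respectively. Let $A$ be the adjacency matrix of the path $1-k,\dots,0$, and $B$ that of the path $0,\dots,k-1$. Since $V_-$ and $V_+$ share only the coordinate $0$,

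$$u^TA^pB^lv_0=(u^TA^pe_0)(e_0^TB^lv_0)\qquad\text{for }u\in V_-,\ v_0\in V_+. \tag{5}$$

Fix $q=(q_l)\in R^k$ and $d=(d_{ip})\in R^{nk}$. The vectors $A^pe_0$ with $p<k$ form a basis of $V_-$, and the vectors $B^le_0$ with $l<k$ form a basis of $V_+$. So there are $u_i\in V_-$ and $v_0\in V_+$, of norm $O(\varepsilon^{1-k})$, with

$$u_i^T(\varepsilon A)^pe_0=d_{ip},\qquad e_0^T(\varepsilon B)^lv_0=q_l\qquad\text{for }p,l<k.$$

We define block diagonal matrices $Y_i$ on $R^{2k-1}\oplus R^{2k-1}\oplus R$. In block $j\in\{1,2\}$, put

$$Y_i=\varepsilon A\quad(i\ne j),\qquad Y_j=f_j^{-1}\Big(\varepsilon B-\sum_{i\ne j}f_i(\varepsilon A)\Big).$$

In the last block all $Y_i$ are zero. Then $Z=\varepsilon B\oplus\varepsilon B\oplus0$. Let

$$e=0\oplus0\oplus1,\qquad v=v_0\oplus v_0\oplus0,\qquad H_i=e\hat u_i^T+\hat u_ie^T,$$

where $\hat u_1=0\oplus u_1\oplus0$ and $\hat u_i=u_i\oplus0\oplus0$ for $i\ge2$. Each $\hat u_i$ lies in a block where $Y_i=\varepsilon A$. Hence (5) gives

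$$\xi_{ipl}=\big(u_i^T(\varepsilon A)^pe_0\big)\big(e_0^T(\varepsilon B)^lv_0\big)\,e\qquad\text{for all }p,l\ge0.$$

So (3) holds with $\rho=1$, and $\xi_{ipl}=d_{ip}q_le$ for $p,l<k$. Letting $\varepsilon\to0$ in (4) yields

$$(q^TL_kq)(d^TKd)+(q^TN_kq)(b^Td)^2\ge0\qquad\text{for all }q,d. \tag{6}$$

Since $g_1>0\ge g_2$, the choice $q=(1,0,\dots,0)^T$ gives $K\succeq0$. There is a nonzero $d\perp b$ supported on the two entries $d_{10},d_{20}$. It satisfies $d^TKd>0$, so (6) gives $L_k\succeq0$.

Finally, let $\kappa=\inf\{d^TKd: b^Td=1\}$. Then $K\succeq\kappa bb^T$, and $\kappa L_k+N_k\succeq0$ by (6). Therefore

$$M_k(a)=L_k\otimes(K-\kappa bb^T)+(\kappa L_k+N_k)\otimes bb^T\succeq0.\qquad\square$$

Let $(s_-,s_+)$ denote the interior of the range of $\sum_iw_i\phi_i(x_i)$ on $\Omega^n$. For operator convex $\Gamma_w$, the analyticity needed above is automatic.

**Lemma 2.2.** *If $\Gamma_w$ is operator convex, then each $\phi_i$ is analytic on $\Omega$ and $G$ is analytic on $(s_-,s_+)$.*

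**Proof.** For $u$ in the range of $\sum_{j\ne i}w_j\phi_j(x_j)$, the function $h_u(t)=G(w_i\phi_i(t)+u)$ is operator convex. So is $h=\int_{u_0}^{u_1}h_u\,du$, for $u_0<u_1$ in that range. These functions are therefore analytic. Since

$$h'=w_i\phi_i'\,(h_{u_1}-h_{u_0})\qquad\text{and}\qquad h_{u_1}>h_{u_0},$$

$\phi_i$ is analytic. A point $s\in(s_-,s_+)$ is not the minimum of the sum, so $s=\sum_jw_j\phi_j(a_j)$ with some $\phi_i'(a_i)\ne0$. Near $s$, we have $G=h_u\circ(w_i\phi_i+u)^{-1}$ with $u=s-w_i\phi_i(a_i)$. $\square$

Following Brown [5], a positive function $f$ is *strongly operator convex* if $1/f$ is operator concave. We can now answer the second question.

**Theorem 2.2.** *Fix $w\in R^n_{++}$, and suppose that $G$ is not affine on $(s_-,s_+)$. Then $\Gamma_w$ is operator convex if and only if there are real numbers $c_1,\dots,c_n$ such that*

*(i) each $\phi_i-c_i$ is positive and strongly operator convex on $\Omega$;*

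*(ii) the restriction of $G$ to $(s_-,s_+)$ extends to an operator monotone function on $(c,s_+)$, where $c=\sum_iw_ic_i$.*

**Proof.** Assume (i) and (ii), and denote the extension by $G$ again. The map

$$\Pi(X)=\Big(\sum_iw_i\big(\phi_i(X_i)-c_iI\big)\Big)^{-1}$$

is a parallel sum of concave maps, hence concave. The function $h(t)=-G(c+1/t)$ is operator monotone on $(1/(s_+-c),\infty)$, hence operator concave. Thus $\Gamma_w=-h\circ\Pi$ is operator convex.

Conversely, let $\Gamma_w$ be operator convex. By Lemma 2.2, we can choose $a$ such that $s=\sum_iw_i\phi_i(a_i)\in(s_-,s_+)$ and $G''(s)<0$, and Theorem 2.1(ii) applies for every $k$. Since all $L_k(s)\succeq0$, Hamburger's theorem gives a positive measure $\nu$ with

$$g_{j+1}=\int z^j\,d\nu(z),\qquad j\ge0.$$

Its support is compact because the $g_j$ grow at most geometrically. Since $g_2<0$, the least point of the support is $-z_0$ for some $z_0>0$.

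Inequality (6) now says that $\int q(z)^2\big(d^TKd+z(b^Td)^2\big)\,d\nu\ge0$ for every polynomial $q$ and every finitely supported $d$. By polynomial approximation, the second factor is nonnegative on the support of $\nu$. Hence $d^TKd\ge z_0(b^Td)^2$.

Let $\eta_i=\sup\,(2b_i^Td_i-d_i^TK_id_i)\ge0$, where the supremum is over all $k$ and all $d_i\in R^k$. Then

$$\sum_i\eta_i=\sup_d\,(2b^Td-d^TKd)\le\sup_{y\in R}\,(2y-z_0y^2)=\frac1{z_0}. \tag{7}$$

By the definition of $\eta_i$, all Hankel matrices of the sequence $\eta_i,f_{i,1},f_{i,2},\dots$ are positive semidefinite. So it is the moment sequence of a compactly supported positive measure $\mu_i$, which is nonzero because $f_{i,2}>0$. For small $t$,

$$\eta_i+f_i(t)=\int\frac{d\mu_i(z)}{1-zt},\qquad \frac{G(s+t)-G(s)}{t}=\int\frac{d\nu(z)}{1-zt}. \tag{8}$$

The left sides are real analytic on $\Omega-a_i$ and on $(s_--s,s_+-s)$, respectively. By the Stieltjes inversion formula, the support of each measure avoids $1/t$ for all nonzero $t$ in the corresponding interval. Thus $1-zt>0$ on the support, and (8) holds, throughout these intervals.

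Put $c_i=\phi_i(a_i)-\eta_i/w_i$, so that $w_i(\phi_i(a_i+t)-c_i)=\eta_i+f_i(t)$. By (8), this function is positive, and its reciprocal is a pointwise limit of parallel sums of positive affine functions. This proves (i), and also $c\le s_-$.

By (7), $c\ge s-1/z_0$. Hence $1-zt>0$ on the support of $\nu$ also for $c-s<t\le0$. The formula

$$G(s+t)=G(s)+\int\frac{t}{1-zt}\,d\nu(z)$$

therefore defines an operator monotone extension to $(c,s_+)$. $\square$

For means, rigidity appears already at order 2.

**Corollary 2.1.** *Let $\phi\in C^4(\Omega)$ with $\phi',\phi''>0$. The mean $\phi^{-1}(\sum_iw_i\phi(X_i))$ is convex of order 2 for all positive weights with sum 1 if and only if $\phi$ is a linear fractional function. In that case it is operator convex.*

**Proof.** In Lemma 2.1 take $G=\phi^{-1}$ and all $a_i=t$, and let $w_1\to1$. We get $L_2+\eta N_2\succeq0$ with $\eta=2\phi'(t)^2/\phi''(t)=-g_1/g_2$. The first diagonal entry is zero, so the off-diagonal entry is zero, that is, $g_1g_3=g_2^2$. Since

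$$\big((G')^{-1/2}\big)''=3(G')^{-5/2}(g_2^2-g_1g_3), \tag{9}$$

$G$ is linear fractional, and so is $\phi$. Conversely, such a $\phi$ has the form $c+\kappa/(\beta-t)$ with $\kappa>0$ and $t<\beta$ on $\Omega$, and Theorem 2.2 applies. $\square$

## 3 Admissible inner functions

We turn to the first question. Until Remark 3.2, the inner functions are positive and $J=(0,\infty)$. For smooth $G$ and $s>0$, define a linear functional on polynomials by $\Lambda_s[z^j]=(-s)^jg_{j+1}$.

**Lemma 3.1.** *Let $G$ be smooth, and let $\Gamma_w$ be convex of order $k$ for every $w\in R^n_{++}$. If $\alpha$ is finite and $0<\alpha\le\bar\alpha(\phi_i)$ for some $i$, then*

$$\Lambda_s\big[(1-2\alpha z)\,q(z)^2\big]\ge0\qquad\text{for }s>0,\ \deg q<k. \tag{10}$$

**Proof.** Given $a\in\Omega^n$, $s>0$ and $\theta\in(0,1)$, choose $w$ with $w_i\phi_i(a_i)=\theta s$ and $\sum_jw_j\phi_j(a_j)=s$. Lemma 2.1 gives $L_k+2\theta\alpha_{\phi_i}(a_i)sN_k\succeq0$. Varying $\theta$ and $a_i$, and passing to a limit if necessary, we obtain $L_k+2\alpha sN_k\succeq0$. Evaluating this form at the vector $(q_l(-s)^l)_{l<k}$, where $q(z)=\sum_l q_lz^l$, gives (10). $\square$

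**Theorem 3.1.** *Let $k\ge2$, let the $\phi_i$ be positive, and let $G$ be nonaffine on $J=(0,\infty)$. If $\Gamma_w$ is convex of order $k$ for every $w\in R^n_{++}$, then*

$$\bar\alpha(\phi_i)<\alpha_k=\frac1{1+\lambda_k}\qquad\text{for all }i.$$

**Proof.** Suppose that $\bar\alpha(\phi_i)\ge\alpha_k$ for some $i$. Replace $G(s)$ by $\int G(e^{-u}s)\chi(u)\,du$, where $\chi$ is a smooth probability density with compact support. This replaces $\Gamma_w$ by an average of the functions $\Gamma_{e^{-u}w}$ and preserves all hypotheses. So we may assume that $G$ is smooth and that (10) holds with $\alpha=\alpha_k$.

*Step 1: a differential inequality with constant coefficients.* Put $s=e^\tau$, $\partial=d/d\tau$, $V(\tau)=G'(e^\tau)>0$ and $U=-\partial V=-sG''(s)$. Then $U\ge0$ and $U\not\equiv0$. Induction on $j\ge1$ gives

$$\Lambda_s[z^j]=m_j(\partial)U,\qquad m_j(\sigma)=\frac{(1-\sigma)(2-\sigma)\cdots(j-1-\sigma)}{(j+1)!},$$

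where the product is empty for $j=1$. Let

$$\zeta=\frac{1+\lambda_k}2=\frac1{2\alpha_k},\qquad r(z)=\frac{P_k'(2z-1)}{z-\zeta}.$$

Then $r$ is a polynomial of degree $k-2$. Let $Q(\sigma)$ be the polynomial obtained from $(\zeta-z)z^2r(z)^2$ by replacing each $z^j$ by $m_j(\sigma)$. Taking $q(z)=zr(z)$ in (10) gives

$$Q(\partial)U\ge0\quad\text{on }R. \tag{11}$$

*Step 2: the sign of $Q$.* For $-2<\sigma<1$, Euler's beta integral gives

$$\int_0^1z^{j-1-\sigma}(1-z)^{1+\sigma}dz=C(\sigma)\,m_j(\sigma),$$

where $C(\sigma)$ is positive, continuous and independent of $j$. With $y(z)=(1-z)/z$, it follows that

$$C(\sigma)Q(\sigma)=\int_0^1(\zeta-z)\,r(z)^2\,z(1-z)\,y(z)^\sigma\,dz.$$

The polynomial $P_k'(2z-1)$ is orthogonal to all polynomials of lower degree for the weight $z(1-z)$ [14]. So the integral vanishes at $\sigma=0$. Write $Q(\sigma)=\sigma Q_1(\sigma)$. Then

$$C(\sigma)Q_1(\sigma)=\int_0^1(\zeta-z)\,\frac{y(z)^\sigma-y(\zeta)^\sigma}{\sigma}\,r(z)^2z(1-z)\,dz,$$

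where the quotient means $\ln(y(z)/y(\zeta))$ at $\sigma=0$. Since $y$ is decreasing, the quotient has the sign of $\zeta-z$. Hence $Q_1>0$ on $(-2,1)$.

*Step 3: the growth of $U$.* Taking $q=1$ in (10) gives $V+\alpha_k\partial V\ge0$. Therefore $U\le V/\alpha_k$, and $V(\tau)\le V(0)e^{-\tau/\alpha_k}$ for $\tau\le0$. Also $\int_0^\infty U\le V(0)$.

Since $\lambda_k<1$, we can fix $\beta$ with $1/\alpha_k<\beta<2$. Then $U$ is integrable against the weight $\min(1,e^{\beta\tau})$. Replace $U$ by $U*\chi$. This preserves (11), $U\ge0$ and $U\not\equiv0$, and it makes every derivative of $U$ integrable against the same weight.

*Step 4: a test function.* By (11), $W=Q_1(\partial)U$ is nondecreasing. It is integrable on $(0,\infty)$, so $W\le0$ on $R$. For small $\delta>0$, put

$$\psi(\tau)=(1+e^{-\delta\tau})^{-\beta/\delta}\le\min(1,e^{\beta\tau}).$$

Its logarithmic derivative $\omega=\beta/(1+e^{\delta\tau})$ takes values in $(0,\beta)$, and each derivative of $\omega$ is $O(\delta)$ uniformly in $\tau$. Since $Q_1>0$ on $[-\beta,0]$, for small $\delta$ we have

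$$Q_1(-\partial)\psi=\big(Q_1(-\omega)+O(\delta)\big)\psi>0\quad\text{on }R.$$

All products of derivatives of $U$ and of $\psi$ are integrable, so integration by parts gives

$$0\ge\int_R W\psi\,d\tau=\int_RU\cdot Q_1(-\partial)\psi\,d\tau>0,$$

a contradiction. $\square$

Since $\alpha_2=1$, the main building blocks of [15] are lost at order 2, whatever the outer function.

**Corollary 3.1.** *Let the $\phi_i$ be positive, and let one of them be $e^t$, or $t^p$ with $p>1$, or an $S^*$-regular or $T^*$-regular function on $\Omega=(0,\infty)$. Then no nonaffine $G$ on $(0,\infty)$ makes $\Gamma_w$ convex of order 2 for every $w$.*

**Proof.** The first two functions have indices $1$ and $p/(p-1)$. By definition, an $S^*$-regular or $T^*$-regular function $\phi$ tends to $0$ as $t\to0^+$. If $\bar\alpha(\phi)\le1$, then $\ln\phi$ is convex, and a convex function cannot tend to $-\infty$ at a finite point. $\square$

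This includes inner functions that are themselves operator convex, such as $t^2$ and the $T^*$-regular function $\frac12t^2+t-\ln(1+t)$.

For the usual outer functions the bound is smaller. For $-1<\gamma<1$, let $G_\gamma(s)=(s^\gamma-1)/\gamma$, with $G_0=\ln$. Let $x_{k,\gamma}$ be the largest zero of the Jacobi polynomial $P_k^{(\gamma,-\gamma)}$, and put $\zeta_{k,\gamma}=(1+x_{k,\gamma})/2$. Gauss quadrature with $k$ nodes [14] is exact in degree $2k-1$, so

$$\zeta_{k,\gamma}=\max_{q\ne0,\ \deg q<k}\ \frac{\int_0^1z\,q(z)^2\,z^{-\gamma}(1-z)^\gamma dz}{\int_0^1q(z)^2\,z^{-\gamma}(1-z)^\gamma dz}. \tag{12}$$

**Theorem 3.2.** *Let $k\ge1$, let $G=G_\gamma$ with $-1<\gamma<1$, and let the $\phi_i$ be positive. If $\Gamma_w$ is convex of order $k$ for every $w\in R^n_{++}$, then $\bar\alpha(\phi_i)\le1/(1+x_{k,\gamma})$ for all $i$.*

**Proof.** Here $\Lambda_s[z^j]=s^{\gamma-1}(1-\gamma)\cdots(j-\gamma)/(j+1)!$. By the beta integral, $\Lambda_s$ is a positive multiple of integration against $z^{-\gamma}(1-z)^\gamma$ on $(0,1)$. Now (10) and (12) give $2\alpha\zeta_{k,\gamma}\le1$ for every finite $\alpha\le\bar\alpha(\phi_i)$. $\square$

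For $k=1$ and $\gamma=1/p$, we have $x_{1,\gamma}=-\gamma$. The bound is then the constant $p/(p-1)$ used in [15].

**Remark 3.1.** The hypothesis "for every $w$" matches the conclusion of [15, Theorem 2.3], and it cannot be dropped from Theorem 3.1. The function $\phi(t)=t/(1-t)$ on $(0,1)$ has the unbounded index $1/(2t)$. Yet $\ln(I+\sum_iw_i\phi(X_i))$ is operator convex when $\sum_iw_i=1$, by Theorem 2.2 with $c_i=-1$.

**Remark 3.2.** Theorem 2.3 of [15] also allows negative inner functions, with $J=(-\infty,0)$. In that case, convexity of order 2 for every $w$ forces $G$ to be affine. Indeed, after the same smoothing, Lemma 2.1 with $w_i\to0$ and $s$ fixed gives $L_2(s)\succeq0$. By (9), $(G')^{-1/2}$ is concave. Being positive on $(-\infty,0)$, it is nonincreasing. So $G$ is both convex and concave.

## 4 Constructing extremal generalized log-exp functions

One inner function, restricted to suitable intervals, shows that Theorems 3.1 and 3.2 are both sharp.

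**Theorem 4.1.** *Let $k\ge1$, $-1<\gamma<1$ and $0<\zeta<1$. Let $\phi(t)=t/(1-t)$ on $\Omega=(\zeta,1)$, so that $\bar\alpha(\phi)=1/(2\zeta)$. Then*

$$\Gamma_w(X)=G_\gamma\Big(\sum_{i=1}^nw_iX_i(I-X_i)^{-1}\Big)$$

*is convex of order $k$ for every $w\in R^n_{++}$ if and only if $\zeta\ge\zeta_{k,\gamma}$. In particular, the bound in Theorem 3.2 is attained.*

**Proof.** Necessity is Theorem 3.2. Suppose that $\zeta\ge\zeta_{k,\gamma}$. Scaling $w$ changes $\Gamma_w$ by an increasing affine map, so we may assume that $\sum_iw_i=1$.

Put $R_i=(I-X_i)^{-1}$. Along the line $X+tH$, the inner sum is $S+tS_1+t^2S_2+O(t^3)$, where

$$\begin{pmatrix}S+I&S_1\\S_1&S_2\end{pmatrix}=\sum_iw_i\begin{pmatrix}I\\R_iH_i\end{pmatrix}R_i\begin{pmatrix}I&H_iR_i\end{pmatrix}\succeq0.$$

Hence $S_2\succeq S_1(S+I)^{-1}S_1$. For some constant $C_\gamma>0$,

$$G_\gamma(s)=C_\gamma\int_0^\infty\Big(\frac1{1+u}-\frac1{s+u}\Big)u^\gamma\,du.$$

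With $T_u=(S+uI)^{-1}$, the coefficient of $t^2$ in $\Gamma_w(X+tH)/C_\gamma$ is therefore

$$\int_0^\infty T_u(S_2-S_1T_uS_1)T_u\,u^\gamma du\ \succeq\ \int_0^\infty T_uS_1(T_1-T_u)S_1T_u\,u^\gamma du. \tag{13}$$

The eigenvalues $s_1,\dots,s_k$ of $S$ exceed $s_*=\zeta/(1-\zeta)$. Fix a vector $v$. In an orthonormal eigenbasis of $S$, the $l$th coordinate of $S_1T_uv$ is $p_l(u)/\prod_j(s_j+u)$, where $p_l$ is a polynomial of degree less than $k$. So the quadratic form of the right side of (13) at $v$ equals

$$\sum_{l=1}^k\frac1{s_l+1}\int_0^\infty(u-1)\,\rho_l(u)\,\frac{p_l(u)^2u^\gamma}{(s_*+u)^{2k+1}}\,du,\qquad \rho_l(u)=\frac{s_*+u}{s_l+u}\prod_{j=1}^k\Big(\frac{s_*+u}{s_j+u}\Big)^2.$$

Each $\rho_l$ is positive and increasing, so $(u-1)\rho_l(u)\ge(u-1)\rho_l(1)$. It remains to show that the integrals are nonnegative with $\rho_l$ removed.

Substitute $z=s_*/(s_*+u)$. Then $(u-1)/(s_*+u)=1-z/\zeta$, and $p_l(u)/(s_*+u)^{k-1}$ becomes a polynomial $q_l(z)$ of degree less than $k$. By (12),

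$$\int_0^\infty\frac{(u-1)p_l(u)^2u^\gamma}{(s_*+u)^{2k+1}}du=s_*^{\gamma-1}\int_0^1\Big(1-\frac z\zeta\Big)q_l(z)^2z^{-\gamma}(1-z)^\gamma dz\ge0.\qquad\square$$

**Corollary 4.1.** *For every $k\ge2$ and $n\ge2$, the constant $\alpha_k$ in Theorem 3.1 cannot be decreased.*

**Proof.** The coefficients of $P_k^{(\gamma,-\gamma)}$ are polynomials in $\gamma$, and the leading coefficient does not depend on $\gamma$. Moreover, $P_k^{(1,-1)}(x)$ is a nonzero multiple of $(1+x)P_k'(x)$; see [14, §§4.21–4.22]. Hence $x_{k,\gamma}\to\lambda_k$ as $\gamma\uparrow1$. The examples of Theorem 4.1 with $\zeta=\zeta_{k,\gamma}$ therefore have $\bar\alpha(\phi)\to\alpha_k$. $\square$

We next count logarithms. Put $E_1=0$ and $E_{\ell+1}=e^{E_\ell}$. The $\ell$-fold logarithm $\ln_\ell$ is operator monotone on $(E_\ell,\infty)$ and tends to $-\infty$ at $E_\ell$. Define

$$c(\phi)=\sup\{c\in R:\ \phi-c\text{ is positive and strongly operator convex on }\Omega\},$$

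with $\sup\emptyset=-\infty$.

**Theorem 4.2.** *For fixed $w\in R^n_{++}$ and $\ell\ge1$, the function $\ln_\ell(\sum_iw_i\phi_i(X_i))$ is well defined and operator convex if and only if*

$$\sum_{i=1}^nw_i\,c(\phi_i)\ge E_\ell.$$

**Proof.** Suppose that the function is well defined and operator convex, and take $c_i\le c(\phi_i)$ from Theorem 2.2. The extension in part (ii) is analytic, so it agrees with $\ln_\ell$ wherever both are defined. Its domain therefore cannot contain $E_\ell$, and $\sum_iw_ic_i\ge E_\ell$.

For the converse, by Theorem 2.2 it suffices to show that a finite supremum $c(\phi)$ is attained. Take admissible constants $c^{(j)}\uparrow c(\phi)$. The positive concave functions $1/(\phi-c^{(j)})$ stay bounded at some point, because $\phi\ge c(\phi)$ and $\phi$ is not constant. By concavity and positivity, they stay bounded at every point of $\Omega$. Thus $\phi>c(\phi)$, and the limit $1/(\phi-c(\phi))$ is operator concave. $\square$

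**Example 4.1.** For $\phi(t)=T+t^{-r}$ on $(0,\infty)$ with $0<r\le1$, we have $c(\phi)=T$. So $\ell$ logarithms can be taken exactly when $T\sum_iw_i\ge E_\ell$.

For $\phi(t)=t/(1-t)$ on $(\zeta,1)$, the function $1/(\phi-c)$ is positive and concave only when $c\le-1$, and it is affine when $c=-1$. So $c(\phi)=-1$, and not even one logarithm preserves operator convexity, although the sum becomes arbitrarily large as $\zeta\to1$.

The last example shows that very large matrices may be needed to detect a local failure of convexity.

**Example 4.2.** Let $T>0$ and $\sum_iw_i=1$, and consider

$$\Gamma_w(X)=\ln\Big(T\,I-\sum_iw_i\ln X_i\Big)$$

near $a=(1,\dots,1)$. Let $k(T)$ be the least order at which it is not convex near $a$. Then, for all large $T$,

$$e^{T/2-1}<k(T)\le4e^{T/2}+3. \tag{14}$$

To prove this, identify $d\in R^k$ with $d(z)=\sum_pd_p(-z)^p$. Then

$$b_i^Td=-w_i\int_0^1d(z)\,dz,\qquad d^TK_id=w_i\int_0^1z\,d(z)^2dz.$$

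The polynomials $\pi_j(z)=\frac1{j!\,z}\big(z^{j+1}(z-1)^j\big)^{(j)}$ are orthogonal on $(0,1)$ for the weight $z$. Integration by parts gives $\int_0^1z\pi_j^2=1/(2j+2)$ and $\int_0^1\pi_j=(-1)^j/(j+1)$. Hence $K\succ0$ and $b^TK^{-1}b=2h_k$, where $h_k=\sum_{j=1}^k1/j$.

It follows that $M_k(a)$ is congruent to the direct sum of $L_k(T)+2h_kN_k(T)$ and copies of $L_k(T)$. The moment formula in the proof of Theorem 3.2, with $\gamma=0$, shows that $L_k(T)\succ0$. Together with (12), it shows that $M_k(a)\succ0$ when $2h_k\zeta_{k,0}<T$, and that $M_k(a)\not\succeq0$ when $2h_k\zeta_{k,0}>T$.

Now $h_k\zeta_{k,0}<1+\ln k$ for all $k$. Since $1-\zeta_{k,0}=O(k^{-2})$ [14], we also have $h_k\zeta_{k,0}>\ln k$ for large $k$. The two parts of Theorem 2.1 give (14).

## 5 Final remarks

For scalar variables, every finite bound on the index is compatible with convexity for all weights and a nonaffine outer function. For $k\times k$ matrices with $k\ge2$, the exact limit is $1/(1+\lambda_k)$. It tends to $1/2$, the index of $1/t$, in agreement with the role of the parallel sum in Theorem 2.2. The bound on the index is a necessary condition only, since convexity of higher order also involves higher derivatives, as the matrices $M_k(a)$ show.

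Two questions remain open here. First, there is a gap between the orders $k$ and $4k-1$ in Theorem 2.1, and we do not know an exact local criterion at each order. Second, our results concern the Loewner order. The trace of $(\sum_iX_i^p)^{1/p}$ is convex for $1\le p\le2$ by a theorem of Carlen and Lieb [6], so trace convexity imposes no universal bound on the index. Its characterization for general inner and outer functions would need different conditions.
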